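\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bfseries Temporal Lifting Gives the Three-Dimensional Navier--Stokes Equations an Exact Polynomial Latent Flow}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} We prove that, in Leray's scale-invariant time, the Navier--Stokes dynamics on $\mathbb T^3$ is a continuous image of one fixed smooth ordinary differential equation. Let $F$ be any smooth vector field with a horseshoe, for instance the quadratic Lorenz field on $\mathbb R^3$. For every viscosity and steady force, there are a continuous clock and a continuous decoder that turn a bounded family of orbits of $F$ into exactly the maximal strong solutions, for all $H^1$ data. The lifted time is governed by $\nu^{-3}\int\|\nabla u\|_{L^2}^4\,dt$, with constants independent of the Reynolds number. No global regularity or spectral gap is assumed. The proof rests on an infinite-dimensional estimate of Yomdin type that is uniform up to a possible blowup. The same estimate shows that every $H^1$-bounded attractor, in particular every two-dimensional one, carries a measure of maximal entropy.

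\medskip
\noindent\textbf{MSC 2020 codes:} 35Q30; 37L30; 37B10; 37B40; 68T07.

\tableofcontents

\section{Introduction}

The Navier--Stokes equations on $\mathbb T^3=\mathbb R^3/\mathbb Z^3$ are infinite-dimensional and stiff, and their solutions may become singular. The latent flows used to model them \cite{Chen} are finite-dimensional, smooth and globally defined. A change of time is the natural way to reconcile the two. The device goes back to Sundman \cite{Sundman} and is now used in reduced-order modeling \cite{SLC}.

Camlin \cite{Camlin} calls an adaptive change $t=\varphi(\tau)$ a \emph{temporal lifting}, and proposes that it turns Navier--Stokes trajectories into globally smooth, well-conditioned latent trajectories. The theorem of \cite{Camlin} concerns the invariance of solution classes and blowup criteria under lifts with $c\le\varphi'\le C$. It does not produce a latent flow. This leaves a precise question. Is there a smooth vector field $F$ in finite dimensions, with a clock $\rho$ and a decoder $\Theta$, such that
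\begin{equation}\label{model}
\frac{dz}{d\tau}=F(z),\qquad \frac{dt}{d\tau}=\rho(z),\qquad u(t)=\Theta(z)
\end{equation}
reproduces every strong solution exactly, and the clock slows down only when the solution becomes large?

Theorem~\ref{main} shows that there is. One may take for $F$ a quadratic field on $\mathbb R^3$ that does not depend on the viscosity or the force.

\subsection{Exact Latent Models}

Earlier exact reductions concern the long-time dynamics. Inertial manifolds \cite{FST} give a finite-dimensional equation under a spectral gap condition, which is not available for the Navier--Stokes equations on the torus; see \cite{Zelik} for a survey and \cite{Sphere} for recent work on the sphere. Ma\~n\'e projections of an attractor give H\"older vector fields, without uniqueness \cite{EFNT}. Uniqueness is obtained in \cite{PRS} under hypotheses that include finite Assouad dimension, but \cite{EKZ} shows that even log-Lipschitz projections need not exist for parabolic equations. Determining forms \cite{FJKT} are Lipschitz equations on an infinite-dimensional space. In three dimensions all these approaches presuppose regularity.

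The model constructed here covers all strong solutions in three dimensions, including transients and any solution that blows up, and its vector field is polynomial. In exchange, the decoder is only continuous and is many-to-one. Neither feature can be avoided for this class of solutions (Remark~\ref{limits}).

\subsection{The Obstruction and the Method}

In the language of topological dynamics, \eqref{model} on a horseshoe is a symbolic extension \cite{BD,BurguetFlow}. Its existence is a real restriction: some $C^1$ surface diffeomorphisms have no symbolic extension \cite{DN}. Finite dimension and finite entropy, or even a $C^1$ inertial manifold, would therefore not suffice. One has to control the entropy that hides below each resolution.

For $C^\infty$ maps of compact manifolds this is the theory of Yomdin, Gromov, Newhouse and Buzzi \cite{Yomdin,Gromov,Newhouse,Buzzi}, and Boyle, Fiebig and Fiebig \cite{BFF} deduced symbolic extensions from it. Those estimates deteriorate with the dimension and use compactness. We remove both restrictions for the Navier--Stokes equations.

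First, we use a small fraction of a long time interval to confine the solutions, with very high accuracy, to a few charts of bounded dimension. Second, we run Yomdin's argument on these charts and charge the excursions to large enstrophy to a volume bound of Ruelle--Lieb type \cite{Ruelle,Lieb}, which is uniform in Leray's time. The resulting inequality, Proposition~\ref{key}, resembles the escape-of-mass inequalities of homogeneous dynamics \cite{EKP}. The final coding uses the hierarchical allocation of symbols familiar from \cite{BFF,BD}.

\section{Preliminaries}

\subsection{Function Spaces and Navier--Stokes Equations}

Let $H$ and $V$ be the spaces of mean-zero, divergence-free fields in $L^2(\mathbb T^3)$ and $H^1(\mathbb T^3)$. Their norms are $|u|$ and $\|u\|=|\nabla u|\ge|u|$, and $V_R=\{u\in V:\|u\|\le R\}$. Let $A=-\Delta$, and let $B(u,v)$ be the Leray projection of $(u\cdot\nabla)v$. For $\nu>0$ and $f\in H$ we consider
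\begin{equation}\label{NS}
\partial_tu+\nu Au+B(u,u)=f,\qquad u(0)=u_0\in V.
\end{equation}
There is a unique maximal strong solution $u(t)=S_tu_0$ on $[0,T^*)$, and $\|u(t)\|\to\infty$ as $t\uparrow T^*$ if $T^*<\infty$ \cite{Leray,Temam}.

The substitution $u(t)=\nu\tilde u(\nu t)$, $f=\nu^2\tilde f$ reduces \eqref{NS} to $\nu=1$. \emph{We take $\nu=1$ in all lemmas, propositions and proofs.} A number $R$ is \emph{admissible} if it is a power of two and $R\ge\max(1,|f|^{1/3})$. The least admissible number is $R_*$. We write $P_\lambda$ for the spectral projection of $A$ on $[0,\lambda]$.

\begin{lemma}\label{local}
There are absolute constants $c_0,C>0$ with the following property. Let $R$ be admissible, $h_R=c_0R^{-4}$ and $0\le t\le h_R$. Then $S_t$ extends holomorphically to the ball $\|u\|<3R$ of the complexification of $V$, where
\begin{gather}
\|S_tu\|\le\|u\|+R,\qquad \|S_tu-S_tv\|\le2\|u-v\|,\label{lip}\\
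\|(1-P_\lambda)(S_tu-S_tv)\|\le\big(e^{-\lambda t}+CR\lambda^{-1/4}\big)\|u-v\|.\label{smooth}
\end{gather}
For real $u,v$ in this ball, also $|S_tu-S_tv|\le C|u-v|$.
\end{lemma}

\begin{proof}
Since $L^{3/2}\subset H^{-1/2}$, we have $\|B(u,v)\|_{H^{-1/2}}\le C\|u\|\|v\|$. The operator $e^{-tA}$ maps $H^{-1/2}$ to $V$ with norm at most $Ct^{-3/4}$. In Duhamel's formula on $[0,h_R]$, the bilinear term therefore has norm at most $Cc_0^{1/4}R^{-1}$ on $C([0,h_R];V)$. The force contributes at most $Ch_R^{1/2}|f|\le Cc_0^{1/2}R$. For small $c_0$, the Picard iteration contracts by $1/2$ on the ball of radius $4R$, also for complex data. This gives holomorphy and \eqref{lip}.

Applying $1-P_\lambda$ replaces the kernel $Ct^{-3/4}$ by $Ct^{-3/4}e^{-\lambda t/2}$, whose integral is $C\lambda^{-1/4}$. This gives \eqref{smooth}. The last claim follows from the energy inequality $\frac d{dt}|w|^2\le C\|S_tu\|^4|w|^2$ for $w=S_tu-S_tv$.
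\end{proof}

Put $g_R=S_{h_R}$. We record two consequences of \eqref{smooth}. The sets
\[
X_R=V_R\cap\bigcup_{R'\le2R}g_{R'}(V_{R'})\qquad(R,R'\text{ admissible})
\]
increase with $R$ and are totally bounded in $V$. Also, for admissible $R$ and an integer $p\ge1$, there is an orthogonal projection $P$ of finite rank $q(R,p)$ such that, for all admissible $R'\le R$,
\begin{equation}\label{squeeze}
\|(1-P)(S_tu-S_tv)\|\le\tfrac18\|u-v\|\qquad\text{if }t=h_{R'}/p\text{ and }\|u\|,\|v\|<3R'.
\end{equation}

Operator norms are taken in $V$. For a compact operator $L$ with singular values $s_1\ge s_2\ge\cdots$, the quantity $\|\wedge^qL\|=s_1\cdots s_q$ is submultiplicative. The derivatives of $S_t$, $t>0$, are compact by \eqref{smooth}. The next lemma is the argument of \cite{Ruelle,Lieb}, carried out in $V$.

\begin{lemma}\label{volume}
There is an absolute $C_0\ge1$ such that $\|\wedge^qDg_R(u_0)\|\le2^{C_0}$ for all $q$, all admissible $R$ and all $u_0\in V_R$.
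\end{lemma}

\begin{proof}
By the trace formula \cite[Chapter V]{Temam}, the logarithmic derivative of a $q$-volume transported along $u=S_tu_0$ is
\[
-\mathcal T-\sum_{i=1}^q\big(B(u,\phi_i)+B(\phi_i,u),A\phi_i\big),\qquad \mathcal T=\sum_{i=1}^q|A\phi_i|^2\ge1,
\]
for some $V$-orthonormal family $\phi_i\in D(A)$. Let $n_0(x)=\sum|\phi_i(x)|^2$ and $n_1(x)=\sum|\nabla\phi_i(x)|^2$. Integrating the transport term by parts, we bound the sum in absolute value by
\[
C\|u\|\,\|n_1\|_{L^2}+\|u\|\,\|n_0\|_{L^\infty}^{1/2}\,\mathcal T^{1/2}.
\]
The $\nabla\phi_i$ have mean zero and are orthonormal in $L^2$. The Lieb--Thirring inequality \cite[Appendix]{Temam} thus gives $\int n_1^{5/3}\le C\mathcal T$. The Sobolev inequality gives $\|n_1\|_{L^3}\le C\mathcal T$. By interpolation, $\|n_1\|_{L^2}\le C\mathcal T^{3/4}$.

Next split each $\phi_i$ at the frequency $\xi=\mathcal T^{1/2}$. By Bessel's inequality, the low parts contribute at most $C\sum_{0<|k|\le\xi}|k|^{-2}\le C\xi$ to $n_0(x)$. The high parts contribute at most $C\mathcal T\sum_{|k|>\xi}|k|^{-4}\le C\xi$. Hence the logarithmic derivative is at most
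\[
-\mathcal T+C\|u\|\mathcal T^{3/4}\le C\|u\|^4\le CR^4 .
\]
Integrate over $[0,h_R]$.
\end{proof}

\subsection{Temporal Lifting}

A \emph{temporal lifting} of a maximal solution is a $C^\infty$ bijection $\varphi:[0,\infty)\to[0,T^*)$ with $\varphi'>0$. The lifted trajectory $U=u\circ\varphi$ satisfies $\partial_\tau U=\varphi'\,(f-\nu AU-B(U,U))$. (In \cite{Camlin} the factor $\varphi'$ is attached to $\partial_\tau U$; the chain rule gives the form above.) We measure liftings against the \emph{Leray rate}
\[
\mathcal L(t)=\nu+\nu^{-5/3}|f|^{4/3}+\nu^{-3}\|u(t)\|^4 .
\]
The integral of its last term is the scale-invariant quantity in the classical enstrophy criterion for blowup.

The discrete form of this clock is defined as follows. Given $u_0\in V$, let $R_0$ be the least admissible number with $R_0\ge\|u_0\|$. Put $t_0=0$ and
\begin{equation}\label{steps}
\begin{gathered}
u_{k+1}=g_{R_k}(u_k),\qquad t_{k+1}=t_k+h_{R_k},\\
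R_{k+1}=\text{the least admissible number}\ge\max(\|u_{k+1}\|,R_k/2).
\end{gathered}
\end{equation}
Then $u_k=u(t_k)$ and $R_{k+1}/R_k\in\{\frac12,1,2\}$. For $k\ge1$ we have $u_k\in X_{R_k}$.

\subsection{Horseshoes and Charts}

A smooth vector field $F$ on $\mathbb R^d$ \emph{has a horseshoe} if its flow, on some compact invariant set, is topologically conjugate to a suspension of the full two-shift under a continuous positive roof function. By the Birkhoff--Smale theorem, this holds when a hyperbolic periodic orbit has a transverse homoclinic orbit. It holds for the Lorenz equations at the classical parameters \cite{Tucker,AP}.

A \emph{$D$-chart} is a $C^r$ map $\psi$ on $[0,1]^D$, and $[\psi]_r$ is the largest supremum norm of its derivatives of orders $1,\dots,r$. We use the Yomdin--Gromov algebraic lemma \cite{Gromov,BurguetAlg} in the following form.

\begin{lemma}\label{alg}
Let $Q$ be a polynomial of degree at most $r$ on $\mathbb R^D$ with values in a real Hilbert space. Then $\{y\in[0,1]^D:\|Q(y)\|\le4\}$ is covered by the images of at most $C(D,r)$ maps $\chi:[0,1]^D\to[0,1]^D$ with $[\chi]_r\le1$ and $[Q\circ\chi]_r\le1$.
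\end{lemma}

The target causes no difficulty. The coefficients of $Q$ span a space of dimension at most $\binom{D+r}r$, so the usual lemma applies to the graph of $Q$.

\section{Main Theorem}

\begin{theorem}[Exact Latent Lift Theorem]\label{main}
Let $F$ be a smooth vector field on $\mathbb R^d$ with a horseshoe. There are constants $c,C>0$, depending only on $F$, such that the following holds. For every $\nu>0$ and $f\in H$ there are a compact forward invariant set $\Lambda\subset\mathbb R^d$, a continuous clock $\rho:\Lambda\to[0,\infty)$, and a continuous decoder $\Theta:\Lambda_+\to H$ on the forward invariant set $\Lambda_+=\{\rho>0\}$, with these properties.
\begin{enumerate}
\item[(i)] Let $z(\tau)$ be an orbit of $F$ with $z(0)\in\Lambda_+$. Then $\Theta(z(0))\in V$. If $u$ is the maximal strong solution of \eqref{NS} with this datum, then $\varphi(\tau)=\int_0^\tau\rho(z(s))\,ds$ is a temporal lifting of $u$, and
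\[
u(\varphi(\tau))=\Theta(z(\tau))\qquad\text{for all }\tau\ge0 .
\]
\item[(ii)] Every $u_0\in V$ equals $\Theta(z(0))$ for an orbit as in \textup{(i)} along which, with $t=\varphi(\tau)$,
\begin{gather}
\frac c{\max_{[0,t]}\mathcal L}\le\varphi'(\tau)\le\frac C{\mathcal L(t)},\label{clock1}\\
c\int_0^t\mathcal L\le\tau\le C\int_0^t\mathcal L+C\log\Big(1+\frac{\mathcal L(0)}\nu\Big).\label{clock2}
\end{gather}
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Chains}

An \emph{itinerary} is any sequence $(R_k)_{k\in I}$ of admissible numbers, indexed by a finite interval of integers. A \emph{chain} is a sequence $u_k\in X_{R_k}$, $k\in I$, with $u_{k+1}=g_{R_k}(u_k)$. A \emph{family} is a set of chains with a common itinerary. Its diameter at $k$ is the $V$-diameter of the set of its points $u_k$. The index $k$ is \emph{$R$-low} if $R_k\le R$.

A partition \emph{costs $x$} if it has at most $2^x$ pieces, so costs add under refinement. All constants and thresholds below are independent of the itinerary.

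Given a chain $\bar u$ and indices $k<k+m$, let
\[
G(v)=g_{R_{k+m-1}}\circ\dots\circ g_{R_k}(\bar u_k+v)-\bar u_{k+m}=Lv+N(v),\qquad L=DG(0).
\]
By Lemma~\ref{local}, this \emph{transition map} is holomorphic, $2^m$-Lipschitz and bounded by $1$ on $\|v\|<2^{-m}$. Cauchy's estimates give
\begin{equation}\label{cauchy}
\|N(v)\|\le2^{2m+1}\|v\|^2\ \ (\|v\|\le2^{-m-1}),\qquad
\|DN(v)\|\le2^{2m+3}a\ \ (\|v\|\le a\le2^{-m-2}).
\end{equation}

\subsection{Reduction to Bounded Dimension}

The essential point of the next lemma is that the cost $C_1w$ does not depend on the accuracy parameter $K$.

\begin{lemma}\label{reduce}
For admissible $R$ and $0<\theta\le1$ there is $C_1=C_1(R,\theta)$, and for each integer $K\ge1$ there is $D=D(R,\theta,K)$, such that the following holds for any $r$, any $\eps>0$ and all sufficiently large $w$. Consider a family on $\{0,\dots,w\}$ in which at least $\theta w$ indices $k<w$ are $R$-low. It has a partition of cost $C_1w$ such that, on each piece, all points $u_w$ lie within $2^{-3Kw}$ of the image of one $D$-chart $\psi$ with $[\psi]_r\le\eps$.
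\end{lemma}

\begin{proof}
\emph{Localization.} Let $b=\lfloor\theta w/2\rfloor$ and $p=\lceil15/\theta\rceil$. Divide the step that starts at each of the first $b$ low indices into $p$ equal substeps. Suppose a set has diameter at most $\ell$ before a substep. By \eqref{lip} and \eqref{squeeze}, its image has a $P$-component of diameter at most $2\ell$ and a complementary component of diameter at most $\ell/8$. It can therefore be cut into sets of diameter at most $\ell/2$ at cost $Cq(R,p)$. Do this at all $pb$ substeps. The total cost is at most $C_1w$.

The diameter at the first low index is at most $2R$, and it at most doubles at each undivided step. Let $k_1$ be the index following the $b$-th low one. For large $w$ we have $pb\ge7w$, so each piece has diameter at most
\[
2R\,2^{w-pb}\le2^{-5w}
\]
at every index in $[k_1,w]$. Fix a piece and a chain $\bar u$ in it.

\emph{Linear parts.} Cut $[k_1,w)$ into $3K$ consecutive intervals, each containing at least $\theta w/(9K)$ low indices. Let $L_i+N_i$, $1\le i\le3K$, be the corresponding transition maps along $\bar u$. Choose an integer $p'$ with $p'\theta/(9K)\ge3K+2$, and put $q=q(R,p')$.

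Divide each low step into $p'$ substeps. The derivative of a substep has $s_1\le2$ and $s_{q+1}\le1/8$, so its $2q$-th exterior power has norm at most $2^{-2q}$. For any other step that norm is at most $2^{2q}$. Hence
\[
s_{2q}(L_i)\le\|\wedge^{2q}L_i\|^{1/(2q)}\le2^{w-(3K+2)w}.
\]
So there is an orthogonal projection $\Pi_i$ of rank $2q$ with $\|(1-\Pi_i)L_i\|\le2^{-(3K+1)w}$.

\emph{The chart.} Put $a=2^{-3w-3}$. By \eqref{cauchy}, each $N_i$ is $2^{-w}$-Lipschitz on $\|v\|\le a$. For $y=(y_1,\dots,y_{3K})$, with $y_i$ in the complexified range of $\Pi_i$ and $\|y_i\|<a/2$, define
\[
x_0(y)=0,\qquad x_i(y)=y_i+N_i(x_{i-1}(y)).
\]
These are holomorphic functions of $D=6Kq$ variables. They are bounded by $a$ and are real for real $y$.

Let $u$ be a chain in the piece. Let $v_0,\dots,v_{3K}$ be the values of $u-\bar u$ at the endpoints of the intervals, and take $y_i=\Pi_iL_iv_{i-1}$. Then $\|y_i\|\le2^{-4w}$. The errors $e_i=\|v_i-x_i(y)\|$ satisfy
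\[
e_0\le2^{-5w},\qquad e_i\le2^{-w}e_{i-1}+2^{-(3K+1)w}.
\]
Thus $e_{3K}\le2^{-3Kw}$. Let $\psi$ be $\bar u_w+x_{3K}$ on the real cube of half-side $2^{-4w}$ in orthonormal coordinates, rescaled to $[0,1]^D$. Since $2^{-4w}/a\to0$, Cauchy's estimates give $[\psi]_r\le\eps$ for large $w$.
\end{proof}

\subsection{Propagation of Charts}

The following is Yomdin's induction \cite{Yomdin,Buzzi}, modified to allow a set $J$ of times at which nothing is known about the family. Their price $C_0$ does not depend on $D$.

\begin{lemma}\label{propagate}
Given $D$ and $\eta>0$, there are $r$ and $\eps\in(0,1)$ such that the following holds for every $\delta>0$ and all sufficiently large $T$. Consider a family on $\{0,\dots,T'\}$, $T'\le T$, of diameter at most $\eps$ at every index outside a set $J$. Suppose all its points $u_0$ lie within $2^{-3T}$ of the image of a $D$-chart $\psi$ with $[\psi]_r\le\eps$. Then it has a partition of cost $\eta T+C_0|J|$ whose pieces have diameter at most $\delta$ at every index.
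\end{lemma}

\begin{proof}
We choose $r$, then an integer $m$, then $\eps$. In this proof $C$ depends only on $D$ and $r$.

Let $\Phi_k$ be the composition of the first $k$ steps. For each chain choose $y(u)$ with $\|\psi(y(u))-u_0\|\le2^{-3T}$. By \eqref{lip}, for large $T$,
\begin{equation}\label{shadow}
\|\Phi_k\psi(y(u))-u_k\|\le2^{-2T}\le\eps\qquad(k\le T').
\end{equation}
Some residue class modulo $m$ contains at most $|J|/m$ elements of $J$. Let $k_1<\dots<k_s$ be the members of this class in $[1,T']$, and put $k_0=0$.

We construct successive partitions. At stage $i$, each piece carries a map $\phi:[0,1]^D\to[0,1]^D$ whose image contains the parameters $y(u)$ of the piece, and
\[
[\Phi_{k_i}\circ\psi\circ\phi]_r\le\eps .
\]
Each map of stage $i+1$ will be a map of stage $i$ precomposed with a $1$-Lipschitz map. We start with the identity.

Fix a piece of stage $i$ and a chain $\bar u$ in it. Let $G=L+N$ be the transition map from $k_i$ to $k_{i+1}$, and set
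\[
\gamma=\eps^{-1}(\Phi_{k_i}\circ\psi\circ\phi-\bar u_{k_i}),\qquad \Gamma=\eps^{-1}G(\eps\gamma).
\]
Then $[\gamma]_r\le1$ and $\|\gamma\|\le\sqrt D+1$. Take $\eps$ small in terms of $D,r,m$. By \eqref{cauchy} and Cauchy's estimates, $\Gamma$ is then defined on the whole cube and $\|\Gamma-L\gamma\|_{C^r}\le1$. In particular $[\Gamma]_r\le2^{m+1}$.

Divide the cube into at most $C2^{mD/r}$ subcubes, and rescale each to unit size. By Taylor's formula we can arrange that, on each of them,
\begin{itemize}
\item $\Gamma=Q+E$, where $Q$ is a polynomial of degree less than $r$ and $\|E\|_{C^r}\le1$;
\item $\gamma$ is within $2^{-m}$ of a polynomial of degree less than $r$.
\end{itemize}
The second polynomial takes values in a subspace $W$ of dimension at most $C$.

We now cover the values of $\Gamma$ at the parameters of our chains by balls of radius $3$. If $k_{i+1}\notin J$, the ball centered at $0$ suffices, by \eqref{shadow}. If $k_{i+1}\in J$, the image of the subcube lies within distance $2$ of the ellipsoid $L(W\cap V_{\sqrt D+2})$. By Lemma~\ref{volume}, this ellipsoid is covered by
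\[
C\max_{q\ge0}\|\wedge^qL\|\le C2^{C_0m}
\]
unit balls, so the same number of balls of radius $3$ suffices.

If $\Gamma(y)$ lies in such a ball, with center $\zeta$, then $\|Q(y)-\zeta\|\le4$. Apply Lemma~\ref{alg} to $Q-\zeta$. The resulting maps $\chi$ satisfy $[\Gamma\circ\chi]_r\le C$. A further subdivision into $C$ cubes lowers this bound to $1$. This completes stage $i+1$.

The cost of all stages is at most
\[
(T/m+1)(C+mD/r)+C_0|J| .
\]
Choose $r\ge8D/\eta$ and then $m\ge8C/\eta$. For large $T$, the first term is at most $\eta T/2$.

Finally, divide each last cube into cubes of diameter at most $2^{-m-1}\delta$. The cost of this is independent of $T$. For a final map $\phi$, every $\Phi_{k_i}\circ\psi\circ\phi$ is $1$-Lipschitz. By \eqref{shadow}, the pieces have diameter at most $2^{-m}\delta$ at each $k_i$ when $T$ is large. By \eqref{lip}, they have diameter at most $\delta$ at every index.
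\end{proof}

\subsection{The Entropy Inequality}

\begin{proposition}\label{key}
Let $C_2=3C_0+8$. Let $R$ be zero or admissible, and let $\eta>0$. There is $\eps=\eps(R,\eta)>0$ such that, for every admissible $R'$ and every $\delta>0$, the following holds with some $C'=C'(R,\eta,R',\delta)$. Any family on an interval $I$ with diameter at most $\eps$ at all $R$-low indices has a partition of cost
\[
C'+\eta|I|+C_2\,\#\{k\in I:R_k>R\}
\]
whose pieces have diameter at most $\delta$ at all $R'$-low indices.
\end{proposition}

\begin{proof}
Partition $X_{R'}$ into at most $2^\beta$ sets of diameter at most $\delta$, with $\beta\ge1$. Any single $R'$-low index can then be handled \emph{directly}, at cost $\beta$.

We cut $I$ into blocks of a fixed length $T=Kw$ and a shorter remainder. The remainder is handled directly, at cost $\beta T$, which is absorbed in $C'$. Each block consists of $K$ windows of length $w$. Given $\tilde R$ and $\theta$, call a window \emph{dense} if at least $\theta w$ of its indices are $\tilde R$-low. The \emph{head} of a block extends to the end of its first dense window, and is the whole block if there is none. The rest is the \emph{tail}.

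Suppose $K\ge C_1(\tilde R,\theta)/\tilde\eta$. Apply Lemma~\ref{reduce} to the first dense window and Lemma~\ref{propagate} to the tail. We obtain $\eps=\eps(\tilde R,\theta,K,\tilde\eta)$, independent of $\delta$, such that for large $w$:
\begin{itemize}
\item[($*$)] if the family has diameter at most $\eps$ outside a subset $J$ of the block, then diameter at most $\delta$ on the whole tail can be achieved at cost $2\tilde\eta T+C_0|J|$.
\end{itemize}

\emph{Step 1: no hypothesis on the family.} Take $\tilde R=R'$, $\theta=1/\beta$, $\tilde\eta=1$ and $K\ge\max(C_1,\beta)$. Let $J$ be the whole block. The head has at most $\theta T+w$ indices that are $R'$-low, and handling them directly costs at most $2T$. By ($*$), the tail costs at most $(C_0+2)T$. So every family on every interval $I$ can be handled at cost
\begin{equation}\label{uncond}
C''(R',\delta)+(C_0+4)|I| .
\end{equation}
This proves the case $R=0$.

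\emph{Step 2: $R$ admissible.} Take $\tilde R=R$, $\theta=1/2$, $\tilde\eta=\eta/4$ and $K\ge\max(C_1(R,\frac12),C_0+4)/\tilde\eta$. This fixes $\eps$ in terms of $R$ and $\eta$. Now take $w$ so large that ($*$) holds and $C''(R',\delta)\le\tilde\eta T$.

Let $J$ be the set of indices of the block with $R_k>R$. More than half of each window that is not dense lies in $J$, so the head has at most $2|J|+w$ indices. By \eqref{uncond}, it costs at most $2\tilde\eta T+2(C_0+4)|J|$. Adding the cost ($*$) of the tail gives $\eta T+C_2|J|$. Sum over the blocks.
\end{proof}

\subsection{Coding}

\begin{proposition}\label{code}
There are a finite alphabet $\Sigma$ of absolute size, a map $u_0\mapsto\omega(u_0)$ from $V$ to $\Sigma^{\mathbb Z}$, and sequences $M_j\to\infty$ and $\ell_j$ with the following property. Let $(R_k,u_k)$ and $(R'_k,u'_k)$ be two sequences \eqref{steps}, and let $k,k'\ge0$. Suppose that $R_k\le M_j$ and that $\omega(u_0)_{k+i}=\omega(u'_0)_{k'+i}$ for $|i|\le\ell_j$. Then
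\[
R'_{k'}=R_k\qquad\text{and}\qquad|u_k-u'_{k'}|\le2^{-j}.
\]
\end{proposition}

\begin{proof}
\emph{Parameters.} Put $M_0=0$, $M_1=R_*$ and $\eta_j=2^{-j-1}$. For $j=1,2,\dots$ choose, in this order,
\[
\eps_j=\min\big(2^{-j},\eps(M_j,\eta_{j+1})\big),\qquad C'_j=C'(M_{j-1},\eta_j,M_j,\eps_j),
\]
then an admissible $M_{j+1}$ with $\log_2(M_{j+1}/M_j)\ge\max(1,C'_j)$, and then a large power of two $T_j\ge2^j$, increasing in $j$.

The \emph{$j$-blocks} are the intervals $(iT_j,(i+1)T_j]$, $i\ge0$. A \emph{$j$-segment} is the restriction of a sequence \eqref{steps} to a $j$-block, reindexed by $1,\dots,T_j$. Its \emph{truncated itinerary} is the sequence $\min(R_k,2M_{j+1})$, and its \emph{anchor} is the least term of that sequence. The anchor and the ratios $R_{k+1}/R_k$ inside the block determine the truncated itinerary. Put
\[
m_j=\#\{k\text{ in the block}:M_{j-1}<R_k\le M_{j+1}\}.
\]

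\emph{Labels.} By induction on $j$, we give each $j$-segment an integer label so that the following holds.
\begin{itemize}
\item[(P$_j$)] Suppose two $j$-segments have the same truncated itinerary, the same label, and the same labels on corresponding subsegments of all lower levels. Then they are $\eps_j$-close in $V$ at all $M_j$-low indices.
\end{itemize}
Group the $j$-segments by truncated itinerary and lower labels. By (P$_{j-1}$), each group has diameter at most $\eps_{j-1}$ at the $M_{j-1}$-low indices. For $j=1$ there are no such indices.

A \emph{run} is a maximal interval of the block on which $R_k\le M_{j+1}$, provided it contains an $M_j$-low index. On a run, the group is a family, and Proposition~\ref{key} applies. A run that is not the whole block is adjacent to an index with $R_k>M_{j+1}$. On such a run $R_k$ takes all the values $2M_j,4M_j,\dots,M_{j+1}$, so the run contributes at least $C'_j$ to $m_j$. Summing over the runs, we obtain a partition of the group into pieces as required in (P$_j$), at cost
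\[
C'_j+2^{-j-1}T_j+(C_2+1)m_j .
\]
The label is the number of the piece. Let $b=\lceil C_2+1\rceil$. If $T_j$ is large enough, the anchor followed by the label fits in a word of $2^{-j}T_j+bm_j$ bits. The anchor occupies a fixed initial part, of length less than $2^{-j}T_j$.

\emph{The sequence.} Let $v_2$ denote the $2$-adic valuation. The symbol at position $k\ge1$ has four entries:
\begin{enumerate}
\item[(a)] the ratio $R_{k+1}/R_k$;
\item[(b)] the parity of $v_2(k)$;
\item[(c)] one bit, reserved for level $j=v_2(k)+1$;
\item[(d)] two registers of $b$ bits, one for even and one for odd levels. Level $j$ uses its register when $M_{j-1}<R_k\le M_{j+1}$.
\end{enumerate}
The ranges in (d) are disjoint for levels of the same parity. We write the word of each $j$-block first into its $2^{-j}T_j$ entries (c), and then into its $m_j$ registers (d). Unused registers are zero.

Position $0$ carries the ratio $R_1/R_0$ and a start marker that occurs nowhere else. For each admissible $R$ and each $j$, fix a finite partition of $V_R$ into sets of $H$-diameter at most $2^{-j}$. Positions $-1,-2,\dots$ list, for $j=1,2,\dots$, the cell of $V_{R_0}$ that contains $u_0$, as binary words whose lengths depend only on $R_0$ and $j$.

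\emph{Decoding.} Let the two sequences agree as in the statement, with $\ell_j\ge2T_j$. By the start marker, $k$ and $k'$ are both positive or both zero.

Suppose they are positive. Then $k\equiv k'\pmod{T_j}$. Otherwise $e=v_2(k-k')<\log_2T_j$, and some $0\le i<2T_j$ has $v_2(k+i)=e+1$. Then $v_2(k'+i)=e$, so the entries (b) differ. Thus the $j$-blocks containing $k$ and $k'$ are aligned and carry the same symbols. From (a) and (c) we read the truncated itinerary. It locates the registers (d) of all levels up to $j$, and so determines all labels. Hence $R'_{k'}=R_k$, and (P$_j$) gives $|u_k-u'_{k'}|\le\eps_j$.

Suppose $k=k'=0$. Since $R_1\le2M_j\le M_{j+1}$, the first $j$-block shows that $R'_1=R_1$, and hence $R'_0=R_0$. Only finitely many values $R_0\le M_j$ occur. For large $\ell_j$, the negative positions therefore give $|u_0-u'_0|\le2^{-j}$.
\end{proof}

\subsection{The Clock and the Decoder}

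\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The discrete model.} Let $\sigma$ be the shift on $\Sigma^{\mathbb Z}$, and let $Y$ be the closure of
\[
Y_0=\{\sigma^k\omega(u_0):u_0\in V,\ k\ge0\}.
\]
By Proposition~\ref{code}, the formulas
\[
h(\sigma^k\omega(u_0))=h_{R_k},\qquad \pi(\sigma^k\omega(u_0))=u_k
\]
define functions on $Y_0$. The function $h$ is uniformly continuous, and $\pi$ is uniformly continuous into $H$ wherever $h$ is bounded away from zero. They extend to continuous maps $h:Y\to[0,\infty)$ and $\pi:\{h>0\}\to H$. On $\{h>0\}$ we have $h(\omega)=h_{R(\omega)}$, with $R(\omega)$ admissible and locally constant.

The ball $V_R$ is closed in $H$, and $(t,u)\mapsto S_tu$ is continuous on $[0,h_R]\times V_R$ in the topology of $H$, by Lemma~\ref{local}. Passing to the limit from $Y_0$, we get $h/16\le h\circ\sigma\le16h$ on $Y$, and
\begin{equation}\label{semi}
\|\pi(\omega)\|\le R(\omega),\qquad \pi(\sigma\omega)=S_{h(\omega)}\pi(\omega)\qquad\text{if }h(\omega)>0 .
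\end{equation}
Since $g_R(V_R)$ is totally bounded in $V$, the map $\pi\circ\sigma$ is continuous into $V$. So the following consequence of \eqref{steps} also passes to the limit:
\begin{equation}\label{up}
R(\sigma\omega)>R(\omega)\ \Longrightarrow\ \|\pi(\sigma\omega)\|\ge R(\omega).
\end{equation}

\emph{The continuous model.} Replace the $i$-th letter of $\Sigma$ by the binary word $10^i$. This identifies a compact invariant subset of the horseshoe with the suspension of $\Sigma^{\mathbb Z}$ under a continuous roof $\mathsf r$. Its bounds $0<\mathsf r_-\le\mathsf r\le\mathsf r_+$ depend only on $F$. Let $\Lambda$ consist of the points $(\omega,s)$ with $\omega\in Y$ and $0\le s\le\mathsf r(\omega)$, where $(\omega,\mathsf r(\omega))$ is identified with $(\sigma\omega,0)$.

Fix a smooth nondecreasing function $\vartheta$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
\[
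\rho(\omega,s)=\frac{h(\omega)+\big(h(\sigma\omega)-h(\omega)\big)\vartheta(s/\mathsf r(\omega))}{32\,\mathsf r_+}+\mu(\omega)\,\vartheta'(s/\mathsf r(\omega)),
\]
where $\mu(\omega)$ is chosen so that $\int_0^{\mathsf r(\omega)}\rho(\omega,s)\,ds=h(\omega)$. The first term has integral at most $h(\omega)/2$, so $0\le\mu\le h/\mathsf r_-$. The function $\rho$ respects the identification, is continuous on $\Lambda$, is $C^\infty$ along orbits, and satisfies
\begin{equation}\label{rho}
c\,h(\omega)\le\rho(\omega,s)\le C\,h(\omega).
\end{equation}
On $\Lambda_+$ define
\[
\Theta(\omega,s)=S_t\pi(\omega),\qquad t=\int_0^s\rho(\omega,s')\,ds' .
\]
By \eqref{semi}, $\Theta$ is well defined and continuous.

\emph{Proof of \textup{(i)}.} By \eqref{semi}, $u$ exists on $[0,\varphi(\infty))$ and $u(\varphi(\tau))=\Theta(z(\tau))$. If $\varphi(\infty)<\infty$, then $\sum_kh(\sigma^k\omega)<\infty$, so $R(\sigma^k\omega)\to\infty$. By \eqref{up}, $\|u\|$ is then unbounded on $[0,\varphi(\infty))$. Hence $\varphi(\infty)=T^*$ in every case.

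\emph{Proof of \textup{(ii)}.} Take $z(0)=(\omega(u_0),0)$. For $t=\varphi(\tau)\in[t_k,t_{k+1}]$, \eqref{rho} shows that $\varphi'(\tau)$ is comparable to $R_k^{-4}$. By \eqref{lip} and \eqref{steps},
\[
c\,\mathcal L(t)\le R_k^4\le C\max_{[0,t]}\mathcal L .
\]
This gives \eqref{clock1} and, after integration, the first inequality in \eqref{clock2}.

For the second, we claim that $\int_{t_i}^{t_{i+1}}\mathcal L\ge c$ whenever $R_{i+1}\ge R_i$. This is clear if $R_i\le2R_*$. Otherwise $\|u_{i+1}\|>R_i/2$ and $R_i/4$ is admissible. Lemma~\ref{local} with $R=R_i/4$ then forces $\|u\|>R_i/4$ throughout $[t_i,t_{i+1}]$, which proves the claim.

Among the first $k$ steps, the decreases of $R_i$ outnumber the increases by at most $\log_2R_0$. Therefore
\[
k\le C\int_0^{t_k}\mathcal L+\log_2R_0 .
\]
Since $\tau\le\mathsf r_+(k+1)$, this proves \eqref{clock2} for $\nu=1$. Rescaling gives the general case.
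\end{proof}

\begin{remark}[Scope of the Theorem]\label{limits}
The decoder cannot be injective or locally H\"older. Indeed, by \eqref{clock1} the ball $V_1$ lies in the image of a compact set $\{\rho\ge a\}\subset\mathbb R^d$ with $a>0$, and $V_1$ contains cubes of every dimension.

For a solution that stays bounded in $V$, \eqref{clock1} puts $\varphi'$ between two positive constants, so the lift belongs to the class studied in \cite{Camlin}. By (i), a solution blows up exactly when $\int_0^\infty\rho(z(\tau))\,d\tau<\infty$. The theorem thus moves the regularity problem into the clock, and it does not decide that problem.
\end{remark}

\section{Entropy of Attractors}

Proposition~\ref{key} also gives the Navier--Stokes counterparts of the theorems of Newhouse \cite{Newhouse} and Buzzi \cite{Buzzi} for smooth maps of compact manifolds. We know of no earlier proof of them for these equations.

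\begin{corollary}
Let $\mathcal A\subset V$ be nonempty, closed and bounded, with $S_t\mathcal A=\mathcal A$ for all $t\ge0$. Then the entropy $\mu\mapsto h_\mu(S_1)$ is finite and upper semicontinuous on the invariant probability measures of the flow on $\mathcal A$. In particular, there is a measure of maximal entropy, and every continuous potential has an equilibrium state.
\end{corollary}

\begin{proof}
Choose an admissible $R$ with $\mathcal A\subset V_R$. Then $\mathcal A\subset X_R$, so $\mathcal A$ is compact. Orbit segments of $g_R$ on $\mathcal A$ are chains with constant itinerary $R$, and \eqref{uncond} shows that $g_R|_{\mathcal A}$ has finite topological entropy.

Apply Proposition~\ref{key} with $R'=R$. For each $\eta>0$ there is $\eps>0$ such that, for every $\delta>0$, each Bowen ball of radius $\eps/2$ and length $T$ splits into at most $2^{C'+\eta T}$ sets of Bowen diameter at most $\delta$. Thus $g_R|_{\mathcal A}$ is asymptotically $h$-expansive. By Misiurewicz's theorem \cite{Mis}, the entropy of such a map is upper semicontinuous in the measure. The invariant measures of the flow form a nonempty compact set, on which $h_\mu(S_1)=h_\mu(g_R)/h_R$. The conclusions follow.
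\end{proof}

The global attractor of the two-dimensional periodic equations satisfies the hypothesis for every viscosity and every steady mean-zero force in $L^2$: regard its elements as fields independent of $x_3$.

\section{Example Algorithm}

The proof yields the following description of a lifted solution. The labels come from existence arguments, and no claim about efficient computation or training is made.

\medskip
\noindent\textbf{Algorithm 1: Exact latent lifting on $\mathbb T^3$.}

\noindent\emph{Input:} $\nu$, $f$, $u_0\in V$, and a vector field $F$ with a horseshoe.

\noindent\emph{Output:} a latent orbit $z(\tau)$ and a temporal lifting $\varphi$.
\begin{enumerate}
\item Rescale to $\nu=1$ and form the sequence $(R_k,u_k)$ of \eqref{steps}.
\item For each level $j$, record the anchor and the label of every $j$-block in $\omega(u_0)$.
\item Let $z(0)$ be the point of the horseshoe with code $\omega(u_0)$.
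\item Integrate $z'=F(z)$ and $\varphi'=\rho(z)$, with $\varphi(0)=0$.
\item Recover the solution as $u(\varphi(\tau))=\Theta(z(\tau))$ and undo the rescaling.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, NeurIPS (2018).

\bibitem{Sundman} K. F. Sundman, M\'emoire sur le probl\`eme des trois corps, Acta Math. 36 (1913).

\bibitem{SLC} J. Standridge, D. Livescu, P. Cizmas, Trajectory-optimized time reparameterization for learning-compatible reduced-order modeling of stiff dynamical systems, arXiv:2603.16583.

\bibitem{Camlin} J. Camlin, Temporal lifting as latent-space regularization for continuous-time flow models in AI systems, arXiv:2510.09805.

\bibitem{FST} C. Foias, G. R. Sell, R. Temam, Inertial manifolds for nonlinear evolutionary equations, J. Differential Equations 73 (1988).

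\bibitem{Zelik} S. Zelik, Inertial manifolds and finite-dimensional reduction for dissipative PDEs, arXiv:1303.4457.

\bibitem{Sphere} Inertial manifolds for higher-order equations on the circle and the Navier--Stokes equations on the sphere, preprint, arXiv:2612.41580.

\bibitem{EFNT} A. Eden, C. Foias, B. Nicolaenko, R. Temam, Exponential Attractors for Dissipative Evolution Equations, Masson and Wiley, 1994.

\bibitem{PRS} E. Pinto de Moura, J. C. Robinson, J. J. S\'anchez-Gabites, Embedding of global attractors and their dynamics, arXiv:1008.2329.

\bibitem{EKZ} A. Eden, V. Kalantarov, S. Zelik, Counterexamples to the regularity of Ma\~n\'e projections and global attractors, arXiv:1108.0217.

\bibitem{FJKT} C. Foias, M. S. Jolly, R. Kravchenko, E. S. Titi, A unified approach to determining forms for the 2D Navier--Stokes equations: the general interpolants case, arXiv:1309.0247.

\bibitem{BD} M. Boyle, T. Downarowicz, The entropy theory of symbolic extensions, Invent. Math. 156 (2004).

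\bibitem{BurguetFlow} D. Burguet, Symbolic extensions and uniform generators for topological regular flows, J. Differential Equations 267 (2019).

\bibitem{DN} T. Downarowicz, S. Newhouse, Symbolic extensions and smooth dynamical systems, Invent. Math. 160 (2005).

\bibitem{Yomdin} Y. Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987).

\bibitem{Gromov} M. Gromov, Entropy, homology and semialgebraic geometry, Ast\'erisque 145--146 (1987).

\bibitem{Newhouse} S. Newhouse, Continuity properties of entropy, Ann. of Math. 129 (1989).

\bibitem{Buzzi} J. Buzzi, Intrinsic ergodicity of smooth interval maps, Israel J. Math. 100 (1997).

\bibitem{BFF} M. Boyle, D. Fiebig, U. Fiebig, Residual entropy, conditional entropy and subshift covers, Forum Math. 14 (2002).

\bibitem{Ruelle} D. Ruelle, Large volume limit of the distribution of characteristic exponents in turbulence, Comm. Math. Phys. 87 (1982).

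\bibitem{Lieb} E. H. Lieb, On characteristic exponents in turbulence, Comm. Math. Phys. 92 (1984).

\bibitem{EKP} M. Einsiedler, S. Kadyrov, A. Pohl, Escape of mass and entropy for diagonal flows in real rank one situations, Israel J. Math. 210 (2015).

\bibitem{Leray} J. Leray, Sur le mouvement d'un liquide visqueux emplissant l'espace, Acta Math. 63 (1934).

\bibitem{Temam} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.

\bibitem{Tucker} W. Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002).

\bibitem{AP} V. Ara\'ujo, M. J. Pacifico, Three-Dimensional Flows, Springer, 2010.

\bibitem{BurguetAlg} D. Burguet, A proof of Yomdin--Gromov's algebraic lemma, Israel J. Math. 168 (2008).

\end{thebibliography}

\end{document}
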